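\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\JM}{J^{\mathrm{M}}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\KL}[2]{\mathbb{D}(#1\,\|\,#2)}
\numberwithin{equation}{section}

\title[The Price of Markov Feedback]{The Price of Markov Feedback in Schr\"odinger Bridges over Averaged Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much energy is lost in the Schr\"odinger bridge over an averaged linear ensemble when the stochastic feedforward control is replaced by a Markov feedback of the average. We assume that the first nonzero matrix among $\int A(\theta)^jB(\theta)d\theta$ has full row rank, which for scalar states is just averaged controllability. With memory, bringing the average from one point to within $\sigma$ of another, with a fixed probability in $(0,1)$, takes energy of order $\log(1/\sigma)$. Markov feedback achieves this order if and only if $\int B(\theta)d\theta\neq0$. Otherwise every Markov feedback, however nonlinear or irregular, needs a power of $1/\sigma$, and some target distributions of arbitrarily small Schr\"odinger cost are reached by no Markov feedback of finite energy. For an explicit ensemble of two scalar systems we find the exact exponents: the least energy is $\sigma^{-1+o(1)}$ over all Markov feedbacks and of order $\sigma^{-4/3}$ over affine ones.
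\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
This paper is about the value of memory in steering the average of an ensemble. Schr\"odinger~\cite{Sch} asked for the law on paths that has two prescribed marginals and is closest to a given law. For a single linear diffusion this is a minimum-energy control problem, solved by a feedback of the present state~\cite{CGP}. Adu and Chen~\cite{AC23,AC24} replaced the single diffusion by the ensemble
\begin{equation}\label{eq:ens}
dX(t,\theta)=\big(A(\theta)X(t,\theta)+B(\theta)u(t)\big)dt+\sqrt{\epsilon}B(\theta)dW(t),\qquad X(0,\theta)=x_0\sim\mu_0 .
\end{equation}
Here $\epsilon>0$, the maps $A:[0,1]\to\R^{d\times d}$ and $B:[0,1]\to\R^{d\times m}$ are bounded and measurable, and $u$ does not depend on $\theta$. The average $x(t)=\int_0^1X(t,\theta)d\theta$ satisfies
\begin{equation}\label{eq:avg}
x(t)=\bar x(t)+\int_0^t\Phi(t-\tau)dZ(\tau),\qquad Z(t)=\int_0^tu(\tau)d\tau+\sqrt\epsilon W(t),
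\end{equation}
where $\bar x(t)=\int_0^1e^{A(\theta)t}x_0\,d\theta$ and $\Phi(t)=\int_0^1e^{A(\theta)t}B(\theta)d\theta$. The bridge of~\cite{AC24} is
\begin{equation}\label{eq:P1}
{\bf Problem~1:}\qquad \min_u\ J(u):=\E\left[\int_0^{t_f}\frac12\|u(t)\|^2dt\right]\quad\text{subject to}\quad x(t_f)\sim\mu_f .
\end{equation}
Its building block is the bridge between two points $x_0,x_f\in\R^d$. Exact pinning takes infinite energy (Proposition~\ref{prop:free}), so we fix $p\in(0,1)$ and consider, as $\sigma\to0$,
\begin{equation}\label{eq:P2}
{\bf Problem~2:}\qquad \min_u\ J(u)\quad\text{subject to}\quad \mu_0=\delta_{x_0},\quad \PP\big(\|x(t_f)-x_f\|\le\sigma\big)\ge p .
\end{equation}
A control is a progressively measurable process with $J(u)<\infty$, on any filtered probability space on which $W$ is a Brownian motion and $x_0$ is known at time $0$. It is a \emph{Markov strategy} if
\[
u(t)=k(t,x(t),x_0)
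\]
for a Borel function $k$. We assume no regularity of $k$ and no uniqueness for the closed loop. Let $J^*(\sigma)$ be the infimum in Problem~2 over all controls, and $\JM(\sigma)$ the infimum over Markov strategies.

The main finding of~\cite{AC23,AC24} is that the optimal control is a stochastic feedforward control, which depends on the history of the noise. For this reason the sequel~\cite{AC25} learns its controls with recurrent networks. These works do not estimate what is lost without memory, and so they leave open whether the feedforward control can be traded for a Markov strategy at a moderate price. We answer this in terms of the matrices $M_j=\Phi^{(j)}(0)=\int_0^1A(\theta)^jB(\theta)d\theta$. Our standing assumption is that, for some $r\ge1$,
\begin{equation}\label{eq:H}
M_j=0\quad\text{for } j<r-1,\qquad M:=M_{r-1}\ \text{ has rank } d .
\end{equation}
It implies that the Gramian $G=\int_0^{t_f}\Phi(t)\Phi(t)^\T dt$ is invertible, which is averaged controllability~\cite{Zua}. For $d=1$ the two conditions are equivalent, because $\Phi$ is analytic. The case $r\geq2$ means that the input acts on different members in ways that cancel at first. It is special to averaged systems: if $A$ is constant, then $M_0=0$ forces $\Phi=0$.

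\emph{We show that, under~\eqref{eq:H}, Markov strategies lose at most a constant factor in Problem~2 if $r=1$, and that their cost is exponential in the optimal cost if $r\ge2$.} More precisely, $J^*(\sigma)\asymp\log(1/\sigma)$ for every $r$, while
\begin{equation}\label{eq:dich}
\JM(\sigma)\asymp\log(1/\sigma)\quad\text{if } r=1,\qquad c\,\sigma^{-\alpha}\le \JM(\sigma)\le C\sigma^{1-2r}\quad\text{if } r\ge2,
\end{equation}
with an explicit $\alpha>0$. The lower bound comes from our main result, Theorem~\ref{thm:main}. It says that for $r\ge2$, and for every $\mu_0$, the final law under a Markov strategy has a density $\rho_f$ with
\begin{equation}\label{eq:main}
\int_{\R^d}\rho_f(x)^{1+\alpha/d}dx\le C\big(1+J(u)\big).
\end{equation}
A control with memory pays only a relative entropy. Hence, when $r\ge2$ and $\mu_0$ has a finite second moment, Problem~1 can have an arbitrarily small value and yet admit no Markov strategy of finite energy (Corollary~\ref{cor:gap}).

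For $r=2$ we construct nonlinear Markov strategies of energy at most $\sigma^{-1+o(1)}$ (Theorem~\ref{thm:upper}). If also $m=d$, the lower bound holds for every $\alpha<4/5$. For an ensemble of two scalar systems it holds with $\alpha=1$, so that the exponents match (Example~\ref{ex:two}).

The obstruction is that, when $M_0=0$, a feedback of the average cannot change the rate at which volume contracts in the state space of the ensemble. This use of Liouville's theorem is classical in stabilization by memoryless output feedback, the problem posed in~\cite{Bro}. It does not give~\eqref{eq:main} by itself, since the ensemble starts on a set of zero volume and its state space is in general infinite-dimensional. We need to know how much volume the noise creates against a feedback of given energy. Our estimate uses the duality argument of Nash~\cite{Nash} and the comparison with a constant-coefficient Kolmogorov equation from~\cite{PP,GIMV}. Kernel bounds for such equations with rough coefficients are proved in~\cite{LP,AIN}. The difference here is that the drift is controlled only through its energy along the trajectory, and that the power of this energy matters.

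Among other related works, \cite{ACGP} steers a non-Markov Gaussian output with access to the whole underlying state, and~\cite{MS,SBM} study optimality conditions and expansions for inertial particles driven by position-dependent forces. Limits of memoryless control in discrete time are proved in~\cite{PW}, where the cause is observation noise. That quantizing strategies can beat affine ones goes back to~\cite{Wit,MiS}. We know of no earlier lower bound on the excess cost of Markov strategies for averaged systems.

The paper is organized as follows. Section~\ref{sec:warm} computes $J^*(\sigma)$ and treats $r=1$. Section~\ref{sec:dirac} constructs Markov strategies for Problem~2 when $r\ge2$. Section~\ref{sec:general} proves the lower bound for general marginals and can be read independently of Section~\ref{sec:dirac}. Examples are given in Section~\ref{sec:ex} and open questions in Section~\ref{sec:concl}. The letters $c,C$ denote positive constants that may change from line to line and never depend on $\sigma$ or on the control.

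\section{Cost of the Bridge for a Fully Actuated Average}\label{sec:warm}
We begin with the benchmark. Let $\mathbf R$ be the law of $(x_0,\sqrt\epsilon W)$. We use the following form of Girsanov's theorem~\cite{Fol,Leo}. Under any control, the law $\mathbf P$ of $(x_0,Z)$ satisfies $\epsilon\KL{\mathbf P}{\mathbf R}\le J(u)$, where $\mathbb D$ is relative entropy. Conversely, every $\mathbf P$ with first marginal $\mu_0$ and $\KL{\mathbf P}{\mathbf R}<\infty$ is produced by a control for which equality holds.

Now $x(t_f)$ is a function of $(x_0,Z)$, and under $\mathbf R$ its law given $x_0$ is $q_{x_0}=\mathcal N(\bar x(t_f),\epsilon G)$. Therefore the least energy that gives $x(t_f)$ the conditional law $\pi_{x_0}$ is
\begin{equation}\label{eq:KL}
\epsilon\int_{\R^d}\KL{\pi_{x_0}}{q_{x_0}}\,d\mu_0(x_0).
\end{equation}

\begin{proposition}\label{prop:free}
If $G$ is invertible, then $J^*(\sigma)=\epsilon pd\log(1/\sigma)+O(1)$.
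\end{proposition}
\begin{proof}
Let $S$ be the ball of radius $\sigma$ about $x_f$, and let $\beta=q_{x_0}(S)\asymp\sigma^d$. If $\pi(S)\ge p>\beta$, the data processing inequality gives $\KL{\pi}{q_{x_0}}\ge p\log\frac p\beta+(1-p)\log\frac{1-p}{1-\beta}$. Equality holds for $\pi=p\,q_{x_0}(\cdot|S)+(1-p)q_{x_0}(\cdot|S^c)$. Now apply~\eqref{eq:KL}.
\end{proof}

To design feedbacks we write~\eqref{eq:avg} as a differential equation with memory. Let $x_0$ be deterministic, $M^+=M^\T(MM^\T)^{-1}$ and $u=M^+a$, where $a(t)\in\R^d$. Put $v=x^{(r-1)}$ and $I(t)=\int_0^ta$, and let $*$ denote convolution on $[0,t]$. Differentiating~\eqref{eq:avg} and integrating by parts gives
\[
I+(\Phi^{(r)}M^+)*I=v-\ell,\qquad \ell=\bar x^{(r-1)}+\sqrt\epsilon\,(MW+\Phi^{(r)}*W).
\]
This Volterra equation has a smooth resolvent $H$, so $v=I+H*v+\ell-H*\ell$. Thus
\begin{equation}\label{eq:normal}
dv=(a+\mathcal Lv+g)dt+\sqrt\epsilon M\,dW,\qquad \mathcal Lv:=H(0)v+\dot H*v,
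\end{equation}
where $g$ depends on $W$ but not on $a$, and $\sup\|g\|\le C(1+\sup\|W\|)$.

\begin{theorem}\label{thm:one}
Suppose~\eqref{eq:H} holds with $r=1$. Then $\JM(\sigma)\le\epsilon d\log(1/\sigma)+C$ for small $\sigma$.
\end{theorem}
\begin{proof}
Let $0<\tau\le 1$, $s(t)=t_f-t+\tau$, $y=x-x_f$ and $a=-y/s$. By~\eqref{eq:normal},
\[
y(t)=\frac{s(t)}{s(0)}y(0)+s(t)\int_0^t\frac{\mathcal Lx+g}{s}\,dt'+\sqrt\epsilon M\,s(t)\int_0^t\frac{dW}{s}.
\]
We have $s(t)^2\int_0^ts^{-2}\le s(t)$, and $s$ decreases. So Gronwall's inequality bounds $y$ in $L^2(\PP)$, uniformly in $t$ and $\tau$. The first two terms are then $O(s(1+|\log s|))$ in $L^2(\PP)$. Since $M^+M$ is an orthogonal projection of rank $d$,
\[
\E\|u(t)\|^2\le\epsilon d\,s^{-1}+Cs^{-1/2}(1+|\log s|)^2,\qquad \E\|y(t_f)\|^2\le C\tau .
\]
Take $\tau=c\sigma^2$, integrate the first bound, and apply Chebyshev's inequality to the second.
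\end{proof}

\section{Markov Strategies for Dirac Measures}\label{sec:dirac}
When $r\ge2$ the average has a velocity, which a Markov strategy cannot see. This section shows what can be achieved in spite of that.

\begin{theorem}\label{thm:upper}
Suppose~\eqref{eq:H} holds with $r\ge2$, and let $\sigma\le1$.
\begin{enumerate}
\item We have $\JM(\sigma)\le C\sigma^{1-2r}$.
\item If $r=2$, then $\JM(\sigma)\le C_\eta\,\sigma^{-1-\eta}$ for every $\eta>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $r=2$, a spring of frequency $\omega$ holds the average in a tube of width $1/\omega$ at energy $\omega^2$ per unit time. This gives $\sigma^{-2}$. To do better we cut the tube into thinner ones, as in the baker's map, and send them along separate routes that all end at $x_f$. Thinner tubes need stiffer springs, but for a shorter time. We then repeat the cut. As the routes are disjoint before $t_f$, the present value of the average tells the controller which route it is on.
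\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}(1)}
Let $\psi^{(r)}=-\kappa\psi$, with $\kappa>0$, $\psi(0)=1$ and $\psi^{(j)}(0)=0$ for $0<j<r$. As long as $\psi$ is positive, it is strictly decreasing and concave. So it has a positive zero, and by scaling we can choose $\kappa$ with $\psi(1)=0$.

Apply $u=0$ before $t_f-\tau$ and $u=-\kappa\tau^{-r}M^+(x-x_f)$ afterwards. Let $y(z)=x(t_f-\tau+\tau z)-x_f$ for $z\in[0,1]$, and let $y^0$ be the same quantity without control. By~\eqref{eq:avg},
\[
y(z)=y^0(z)-\kappa\int_0^z\left(\frac{(z-z')^{r-1}}{(r-1)!}I_d+O(\tau)\right)y(z')dz' .
\]
Since $r\ge2$, we have $y^0(z)=y^0(0)+O(\tau)$ in $L^2(\PP)$. Gronwall's inequality gives $y(z)=\psi(z)y^0(0)+O(\tau)$ in $L^2(\PP)$. Hence $\E\|y(1)\|^2\le C\tau^2$ and $J(u)\le C\tau^{1-2r}$. Take $\tau=c\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}(2)}
We first study the offset from the centre of the current tube. We then build the tubes and the feedback, check that the offset stays inside them, and estimate the final error.

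Let $|\cdot|$ be the maximum norm. Fix an integer $K\ge1$ and let $N$ be large. Constants may depend on $K$ but not on $N$. Put $t_0=0$ and
\[
\omega_j=N^{K+1+j}\quad(0\le j\le K),\qquad s_j=N^{-2j},\quad t_j=t_f-s_j\quad(1\le j\le K+1).
\]
We call $[t_j,t_{j+1})$ stage $j$. Let $c_0(t)=x_0+(t/t_f)(x_f-x_0)$.

\emph{Step 1: the offset.} Given shifts $\zeta_1,\dots,\zeta_K\in[0,1)^d$, define $(y,w)$ by $y(0)=0$, $w(0)=\dot{\bar x}(0)-\dot c_0$ and, on stage $j$,
\begin{equation}\label{eq:osc}
\dot y=w,\qquad dw=(-\omega_j^2y+\mathcal Lw+g)dt+\sqrt\epsilon M\,dW .
\end{equation}
At time $t_j$, $1\le j\le K$, let $i_j$ be obtained by rounding each coordinate of $\omega_jy(t_j-)$ to the grid $\zeta_j+\mathbb Z^d$. Set $y(t_j)=y(t_j-)-i_j/\omega_j$, and keep $w$ continuous.

On stage $j$, the complex vector $\chi=w+\sqrt{-1}\,\omega_jy$ satisfies
\[
d\chi=(\sqrt{-1}\,\omega_j\chi+\mathcal Lw+g)dt+\sqrt\epsilon M\,dW,
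\]
and $|\chi(t_j)|\le|\chi(t_j-)|+\frac12$ for $j\geq1$. Variation of constants and Gronwall's inequality give
\[
\sup_{t<t_{K+1}}|\chi(t)|\le\Xi:=C\Big(1+\sup|W|+\sum_{j=0}^K\sup_{t_j\le t\le t_f}\Big|\int_{t_j}^te^{-\sqrt{-1}\,\omega_j\tau}dW(\tau)\Big|\Big).
\]
The variable $\Xi$ does not depend on the shifts, and $\E\,\Xi\le C$ by Doob's inequality. Choose $R\ge1$, independent of $N$, with $\PP(\Xi>R)\le(1-p)/2$.

Let $\delta=(1-p)/(4dK)$. If the shifts are drawn uniformly, independently of each other and of $W$, then each $\omega_jy(t_j)$ is uniform on $[-\frac12,\frac12]^d$. By Fubini's theorem we can therefore fix the shifts so that
\[
\Omega'=\big\{\Xi\le R\ \text{ and }\ \omega_j|y(t_j)|\le\tfrac12-\delta\ \text{ for }1\le j\le K\big\}
\]
has probability at least $p$. On $\Omega'$ we have $|w|\le R$ and $|y|\le R/\omega_j$ during stage $j$, and so $|i_j|\le L:=2RN$.

\emph{Step 2: the feedback.} For $1\le j\le K$ let $U_j=(40L)^{K-j}N^2$. Then
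\begin{equation}\label{eq:scales}
\omega_js_j=N^{K+1-j}\ge N,\qquad N\omega_js_j\le U_j\le CN^{K+2-j}.
\end{equation}
Let $\lambda_j=0$ before $t_j$, and on $[t_j,t_f]$ let
\[
\lambda_j(t)=\frac{1-z^2}{\omega_j}+U_js_jz^2(1-z),\qquad z=\frac{t-t_j}{s_j}.
\]
For a word $\bi=(i_1,\dots,i_j)$ with $i_l\in\zeta_l+\mathbb Z^d$ and $|i_l|\le L$, define the route $c_\bi=c_0+\sum_{l\le j}i_l\lambda_l$. It jumps by $i_l/\omega_l$ at $t_l$ and ends at $x_f$. Its derivative $\dot c_\bi$, taken away from the jumps, is Lipschitz because $\dot\lambda_l(t_l+)=0$. By~\eqref{eq:scales},
\begin{equation}\label{eq:route}
|\dot c_\bi|\le CN^{K+2},\qquad|\ddot c_\bi|\le CN^{K+3+j}.
\end{equation}

For $t\ge t_{l+1}$ we have $\lambda_l\ge U_l(t_f-t)/4$ and $\lambda_{l+1}\le2U_{l+1}(t_f-t)$, so $\lambda_{l+1}\le\lambda_l/(5L)$. Consider, during stage $j$, two words of length $j$ that first differ at position $l$. If $l=j$, their routes are at least $\lambda_j$ apart. If $l<j$, their distance is at least
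\[
\lambda_l-2L\sum_{l<l'\le j}\lambda_{l'}\ge\lambda_l/2\ge\lambda_j .
\]
Hence, on stage $j\ge1$, the tubes
\[
|x-c_\bi(t)|<\min\{\lambda_j(t)/2,\ 2R/\omega_j\},
\]
indexed by the words of length $j$, are disjoint. On stage $0$ we use the single tube $|x-c_0(t)|<2R/\omega_0$. In the tube about $c_\bi$ define
\begin{equation}\label{eq:fb}
a(t,x)=\ddot c_\bi(t)-\mathcal L\dot c_\bi(t)-\omega_j^2\big(x-c_\bi(t)\big).
\end{equation}
Let $a=0$ outside the tubes and after $t_{K+1}$. The feedback $u=M^+a(t,x)$ is bounded and Borel, so the closed loop has a weak solution by Girsanov's theorem. Stage $j$ has length at most $CN^{-2j}$, and there $|a|\le CN^{K+3+j}$. Thus
\begin{equation}\label{eq:energy}
J(u)\le CN^{2K+6}.
\end{equation}

\emph{Step 3: the state stays in its tube.} We claim that, on $\Omega'$, $|y|<\lambda_j/2$ on the closure of each stage $j\ge1$. Let $z_0=\delta/(2R\omega_js_j)$. For $z\le z_0$, the bound $|w|\le R$ gives
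\[
\omega_j|y|\le\frac{1-\delta}2<\frac{1-z^2}2\le\frac{\omega_j\lambda_j}2 .
\]
On the rest of the stage, $z_0\le z\le1-N^{-2}$, the function $z^2(1-z)$ is smallest at an endpoint. So~\eqref{eq:scales} gives, for large $N$,
\[
\omega_j\lambda_j\ge\omega_js_jU_j\min\Big\{\frac{z_0^2}2,\frac1{4N^2}\Big\}\ge\min\Big\{\frac{\delta^2N}{8R^2},\frac N4\Big\}>2R\ge2\omega_j|y| .
\]
This proves the claim.

On stage $j$ put $\tilde x=c_\bi+y$, where $\bi=(i_1,\dots,i_j)$ is the word produced in Step~1. The jumps cancel, so $\tilde x$ is $C^1$, with derivative $\dot c_\bi+w$ on all of $[0,t_{j+1})$. By~\eqref{eq:osc},~\eqref{eq:fb} and the claim, on $\Omega'$ the path $\tilde x$ solves the closed-loop equation~\eqref{eq:normal} with the initial data of $x$. The noise is additive, and on each stage the feedback is affine in a neighbourhood of the graph of $\tilde x$. Uniqueness therefore holds path by path, and $x=\tilde x$ up to $t_{K+1}$ on $\Omega'$.

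\emph{Step 4: the final error.} Let $s=s_{K+1}=N^{-2K-2}$. On $\Omega'$, at time $t_{K+1}$, Taylor's formula and~\eqref{eq:route} give
\[
|x+s\dot x-x_f|\le|y|+s|w|+s^2\sup|\ddot c_\bi|\le CN^{-2K-1}.
\]
Afterwards $a=0$. By~\eqref{eq:normal} and Gronwall's inequality, $|\dot x|\le CN^{K+2}$ up to $t_f$. So on $[t_{K+1},t_f]$ the velocity changes by at most $CN^{K+2}s+C\le C$, and $\|x(t_f)-x_f\|\le CN^{-2K-1}$ on $\Omega'$. With $N=C\sigma^{-1/(2K+1)}$, \eqref{eq:energy} gives $\JM(\sigma)\le C\sigma^{-(2K+6)/(2K+1)}$. It remains to take $K$ large. \qed

\section{General Case}\label{sec:general}
We now turn to the lower bound, for arbitrary marginals. Its exponent depends on how closely $\Phi$ obeys a differential equation of order $r$. Choose any $F_0,\dots,F_{r-1}\in\R^{d\times d}$ and let $\nu\in\{0,1,\dots,\infty\}$ be the order of vanishing at $t=0$ of
\[
\Psi=\Phi^{(r)}-\sum_{j<r}F_j\Phi^{(j)} .
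\]
Thus $\nu=\infty$ means $\Psi=0$. Define
\begin{equation}\label{eq:alpha}
\alpha^*=\frac{4}{(r-1)(r+2)+\dfrac{2r-1}{\nu+1}} .
\end{equation}
If $m=d$, then $M$ is invertible, and $F_{r-1},\dots,F_0$ can be chosen in turn to cancel the first $r$ Taylor coefficients of $\Psi$. In that case $\nu\ge r$, which for $r=2$ gives $\alpha^*\ge4/5$.

\begin{theorem}\label{thm:main}
Suppose~\eqref{eq:H} holds with $r\ge2$. Let $0<\alpha<\alpha^*$, where $\alpha=\alpha^*$ is also allowed if $\Psi=0$. There is a constant $C$ such that, for every $\mu_0$ and every Markov strategy $u$ of finite energy, $x(t_f)$ has a density $\rho_f$ and
\[
\int_{\R^d}\rho_f(x)^{1+\alpha/d}dx\le C\big(1+J(u)\big).
\]
\end{theorem}

Before the proof we record the consequences for Problems~1 and~2.

\begin{corollary}\label{cor:gap}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item For small $\sigma$, $\JM(\sigma)\ge c\,\sigma^{-\alpha}$.
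\item Let $\mu_0$ have a finite second moment. There are targets $\mu_f$ with positive densities for which the value of Problem~1 is arbitrarily small, but which no Markov strategy of finite energy reaches.
\end{enumerate}
\end{corollary}
\begin{proof}
If a ball $S$ of radius $\sigma$ has probability at least $p$, H\"older's inequality gives $\int\rho_f^{1+\alpha/d}\ge p^{1+\alpha/d}\,\mathrm{vol}(S)^{-\alpha/d}$. This proves (1).

For (2), let $\pi$ have density proportional to $\|x\|^{-d}(\log(1/\|x\|))^{-3}$ on $\|x\|<\frac12$. This density has finite entropy, so $\KL{\pi}{q_{x_0}}\le C(1+\|x_0\|^2)$, but it lies in no $L^{1+\beta}$ with $\beta>0$. For $0<\eta<1$ put $\pi_{x_0}=(1-\eta)q_{x_0}+\eta\pi$ and $\mu_f=\int\pi_{x_0}d\mu_0$. By~\eqref{eq:KL} and convexity, $\mu_f$ is reached with energy at most $C\eta$. Its density is not in $L^{1+\alpha/d}$.
\end{proof}

Together with Proposition~\ref{prop:free} and Theorems~\ref{thm:one} and~\ref{thm:upper}, this gives~\eqref{eq:dich}.

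\subsection{Proof of Theorem~\ref{thm:main}}
We first bound the density of a finite-dimensional diffusion that is killed at a rate proportional to the power spent by the feedback. Thanks to the killing, the bound is the same for all feedbacks. We then apply it on a short final interval, where Girsanov's theorem removes both the memory of the ensemble and the roughness of $k$.

\begin{proposition}\label{prop:kernel}
Let $F\in\R^{n\times n}$, $\Gamma\in\R^{n\times m}$ and $\Pi\in\R^{d\times n}$ satisfy $\Pi\Gamma=0$ and
\begin{equation}\label{eq:gram}
\det\int_0^\tau e^{Ft}\Gamma\Gamma^\T e^{F^\T t}dt\ge c\,\tau^Q\qquad(0<\tau\le t_f).
\end{equation}
For $b\in C_c^\infty(\R\times\R^d;\R^m)$ let
\begin{equation}\label{eq:xi}
d\xi=F\xi\,dt+\Gamma\big(b(t,\Pi\xi)dt+\sqrt\epsilon\,dW\big),\qquad\xi(0)=0 .
\end{equation}
Then for all $V\ge1$, $0<s\le t_f$ and Borel sets $\mathcal S\subset\R^n$,
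\[
\E\left[\mathbf 1_{\mathcal S}(\xi(s))\exp\Big(-V^{-2}\int_0^s\|b(t,\Pi\xi)\|^2dt\Big)\right]\le C\,V^{(Q-n)/2}s^{-Q/2}\,\mathrm{vol}(\mathcal S),
\]
where $C$ does not depend on $b$, $V$, $s$ or $\mathcal S$.
\end{proposition}
\begin{proof}
Let $D=\Gamma^\T\nabla$ and $Y=F\xi\cdot\nabla+\frac12\operatorname{tr}F$. Since $\Pi\Gamma=0$, the derivatives $D$ annihilate $b$. So $b\cdot Df=D\cdot(bf)$, and both $b\cdot D$ and $Y$ are skew-symmetric on $L^2(\R^n)$.

Start $\xi$ from a probability density in the Schwartz class, and kill it at rate $V^{-2}\|b\|^2$. Let $f(t)\ge0$ be its sub-probability density multiplied by $e^{t\operatorname{tr}F/2}$. Then $\|f(t)\|_1\le C$ and
\begin{equation}\label{eq:FP}
\partial_tf+Yf+b\cdot Df=\tfrac\epsilon2D\cdot Df-V^{-2}\|b\|^2f .
\end{equation}
The function $b$ and all its derivatives are bounded, so by the Feynman--Kac formula $f(t)$ stays in the Schwartz class. This justifies the integrations by parts below. For $E(t)=\|f(t)\|_2^2$ we get
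\begin{equation}\label{eq:diss}
-\dot E=\epsilon\|Df\|_2^2+2V^{-2}\|bf\|_2^2 .
\end{equation}

We compare $f$ with a solution of the uncontrolled equation whose diffusion coefficient is raised to $V$. Rewrite~\eqref{eq:FP} as
\[
(\partial_t+Y-VD\cdot D)f=D\cdot\Lambda-V^{-2}\|b\|^2f,\qquad\Lambda=(\tfrac\epsilon2-V)Df-bf .
\]
By~\eqref{eq:diss}, $\|\Lambda\|_2^2\le-CV^2\dot E$. Let $P_\tau$ be the semigroup generated by $VD\cdot D-Y$. Its kernel is $e^{\tau\operatorname{tr}F/2}$ times a Gaussian density whose covariance is $2V$ times the Gramian in~\eqref{eq:gram}. So $P_\tau$ preserves positivity, and $\|P_\tau\|^2_{L^1\to L^2}\le CV^{-n/2}\tau^{-Q/2}$. For $0<\tau<t$, Duhamel's formula gives
\[
0\le f(t)\le P_\tau f(t-\tau)+\tilde f(t),
\]
where $(\partial_t+Y-VD\cdot D)\tilde f=D\cdot\Lambda$ on $[t-\tau,t]$ and $\tilde f(t-\tau)=0$. Moreover,
\[
\frac d{dt}\|\tilde f\|_2^2=-2V\|D\tilde f\|_2^2-2\langle D\tilde f,\Lambda\rangle\le\frac{\|\Lambda\|_2^2}{2V}\le-CV\dot E .
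\]
Hence
\begin{equation}\label{eq:rec}
E(t)\le C_1V^{-n/2}\tau^{-Q/2}+C_1V\big(E(t-\tau)-E(t)\big).
\end{equation}

Let $E^*=\sup_{0<t\le t_f}t^{Q/2}E(t)$, which is finite because $E$ decreases. Take $\tau=\delta t$, where $\delta=c_1/V$ and $c_1\le\frac12$ is so small that $C_1V((1-\delta)^{-Q/2}-1)\le\frac12$ for all $V\geq1$. Then~\eqref{eq:rec} yields
\[
(1+C_1V)E^*\le C_1V^{-n/2}\delta^{-Q/2}+\big(\tfrac12+C_1V\big)E^* ,
\]
and so $E^*\le CV^{(Q-n)/2}$.

Thus, over any time interval of length $s/2$, the solution operator of~\eqref{eq:FP} maps $L^1$ to $L^2$ with squared norm at most $CV^{(Q-n)/2}s^{-Q/2}$. Its adjoint is the solution operator of~\eqref{eq:FP} with $F$ replaced by $-F$ and $b$ replaced by $-b$ run backwards in time. The pair $(-F,\Gamma)$ also satisfies~\eqref{eq:gram}, since the determinant is only multiplied by $e^{-2\tau\operatorname{tr}F}$. By duality, the same bound holds from $L^2$ to $L^\infty$. Composing the two bounds gives $\|f(s)\|_\infty\le CV^{(Q-n)/2}s^{-Q/2}$.

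Finally, let the initial density be a centred Gaussian whose variance tends to zero. The solution of~\eqref{eq:xi} depends continuously on its initial point. So the asserted bound holds with a nonnegative continuous function of compact support in place of $\mathbf 1_{\mathcal S}$, and therefore for Borel sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $\gamma\ge0$ by $4/\alpha=(r-1)(r+2)+(2r-1)\gamma$. By assumption, either $\Psi=0$ or $\gamma(\nu+1)>1$. Fix $V\ge1$, and put $s=t_fV^{-\gamma}$ and $t_0=t_f-s$.

\emph{Step 1: the state on the final interval.} For $t\in[t_0,t_f]$ write
\[
x(t)=\hat x(t)+y(t),\qquad y(t)=\int_{t_0}^t\Phi(t-\tau)dZ(\tau).
\]
The variable $\zeta=(x_0,\hat x(\cdot))$ is known at time $t_0$. By~\eqref{eq:H}, $y^{(j)}(t)=\int_{t_0}^t\Phi^{(j)}(t-\tau)dZ(\tau)$ for $j<r$. Hence $\xi=(y,\dot y,\dots,y^{(r-1)})$ satisfies $\xi(t_0)=0$ and
\begin{equation}\label{eq:state}
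d\xi=F\xi\,dt+\Gamma\big((u+h)dt+\sqrt\epsilon\,dW\big),\qquad h(t)=M^+\int_{t_0}^t\Psi(t-\tau)dZ(\tau).
\end{equation}
Here $F$ is the block companion matrix with last row $(F_0,\dots,F_{r-1})$, and $\Gamma$ has last block $M$ and all other blocks zero. Let $\Pi\xi=y$. Then $\Pi\Gamma=0$ because $r\ge2$.

For $0\le j<r$, block $j$ of $e^{Ft}\Gamma$ is $\frac{t^{r-1-j}}{(r-1-j)!}(M+O(t))$. Divide block row $j$ and block column $j$ of the Gramian in~\eqref{eq:gram} by $\tau^{r-j-1/2}$. As $\tau\to0$, the result tends to the Kronecker product of a Gram matrix of distinct monomials with $MM^\T$, which is positive definite. The Gramian increases with $\tau$. So~\eqref{eq:gram} holds with $n=dr$ and $Q=d\sum_{j<r}(2r-2j-1)=dr^2$.

\emph{Step 2: change of measure.} In this step integrals are over $[t_0,t_f]$. For an adapted process $\phi$ let
\[
\mathcal E(\phi)=\exp\Big(-\frac1{\sqrt\epsilon}\int\phi\cdot dW-\frac1{2\epsilon}\int\|\phi\|^2dt\Big).
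\]
Put $\xi^+=(x,\dot y,\dots,y^{(r-1)})(t_f)$. We claim that
\begin{equation}\label{eq:weighted}
\E\left[\mathcal E(h)\,\mathbf 1_{\mathcal S}(\xi^+)\exp\Big(-V^{-2}\int\|u\|^2dt\Big)\right]\le C\,V^{dr(r-1)/2}s^{-dr^2/2}\,\mathrm{vol}(\mathcal S).
\end{equation}

Since $u$ is a Markov strategy, $u(t)$ is a Borel function of $(t,y(t),\zeta)$. It is square integrable for the image of $dt\otimes\PP$ under this triple. Finite sums of products of a bounded Borel function of $\zeta$ and a $C_c^\infty$ function of $(t,y)$ are dense in that $L^2$ space. So there are such sums $b_l$ for which $u_l(t)=b_l(t,y(t),\zeta)$ satisfies $\E\int\|u-u_l\|^2dt\to0$.

Let $h_l=h+u-u_l$, and let $h_{l,R}$ be $h_l$ switched off when $\int_{t_0}^t\|h_l\|^2$ reaches $R$. Under the probability $\mathcal E(h_{l,R})\PP$, the process $W+\epsilon^{-1/2}\int_{t_0}^{\cdot}h_{l,R}$ has Brownian increments after $t_0$, independent of $\zeta$. On the event $\{\int\|h_l\|^2<R\}$, equation~\eqref{eq:state} shows that $\xi$ is the solution of~\eqref{eq:xi}, started at $t_0$, with $b=b_l(\cdot,\cdot,\zeta)$ and driven by this process. Also $\xi^+-\xi(t_f)$ is a function of $\zeta$. We apply Proposition~\ref{prop:kernel} conditionally on $\zeta$ and let $R\to\infty$. This gives~\eqref{eq:weighted} with $(h_l,u_l)$ in place of $(h,u)$. As $l\to\infty$, $\mathcal E(h_l)\to\mathcal E(h)$ and $\int\|u_l\|^2\to\int\|u\|^2$ in probability. Fatou's lemma proves the claim.

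\emph{Step 3: paths of moderate energy.} Let $\Omega_V$ be the event that
\[
\int_0^{t_f}\|u\|^2dt\le V^2,\qquad\sup_{[t_0,t_f]}\|W-W(t_0)\|\le V\sqrt s,\qquad\int_{t_0}^{t_f}h\cdot dW\le1 .
\]
The first two conditions give $\|Z-Z(t_0)\|\le CV\sqrt s$ on $[t_0,t_f]$. For a smooth kernel $\Theta(t)=O(t^i)$, integration by parts then gives $\|\int_{t_0}^t\Theta(t-\tau)dZ(\tau)\|\le CVs^{i+1/2}$. In particular, these two conditions imply
\begin{equation}\label{eq:box}
\|y^{(j)}(t_f)\|\le CVs^{r-j-1/2}\qquad(1\le j<r).
\end{equation}
If $\Psi\ne0$ they also imply $\int\|h\|^2\le CV^2s^{2\nu+2}\le CV^{-\beta}$, where $\beta=2\gamma(\nu+1)-2>0$. By the exponential martingale inequality, the probability that they hold while the third condition fails is then at most $\exp(-cV^\beta)$. If $\Psi=0$, then $h=0$. The second condition fails with probability at most $Ce^{-cV^2}$. So in both cases $\mathcal E(h)\ge c$ on $\Omega_V$, and
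\[
\PP(\Omega_V^c)\le\PP\Big(\int_0^{t_f}\|u\|^2dt>V^2\Big)+CV^{-4}.
\]

Let $S\subset\R^d$ be a Borel set. Apply~\eqref{eq:weighted} to the product of $S$ with the balls in~\eqref{eq:box}, which has volume $C\,\mathrm{vol}(S)V^{d(r-1)}s^{d(r-1)^2/2}$. The powers of $V$ and $s$ combine to
\[
V^{d(r-1)(r+2)/2}s^{-d(2r-1)/2}=CV^{2d/\alpha}.
\]
We obtain, for every $V\geq1$,
\begin{equation}\label{eq:tail}
\PP(x(t_f)\in S)\le C_2V^{2d/\alpha}\,\mathrm{vol}(S)+\PP\Big(\int_0^{t_f}\|u\|^2dt>V^2\Big)+CV^{-4}.
\end{equation}

\emph{Step 4: integration over the energy level.} Taking $S$ null and $V\to\infty$ shows that $x(t_f)$ has a density $\rho_f$. Now take $S=\{\rho_f>2C_2V^{2d/\alpha}\}$. The first term on the right of~\eqref{eq:tail} is then at most half of the left side. So $\Upsilon=(\rho_f(x(t_f))/2C_2)^{\alpha/d}$ satisfies
\[
\PP(\Upsilon>V^2)\le2\,\PP\Big(\int_0^{t_f}\|u\|^2dt>V^2\Big)+CV^{-4}.
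\]
Integrating with respect to $V^2$ over $[1,\infty)$ gives $\E\Upsilon\le C+4J(u)$. This is the assertion.
\end{proof}

\begin{remark}\label{rem:finite}
If $(A,B)$ takes finitely many values, the rank condition can be dropped: \eqref{eq:main} holds for some $\alpha>0$ whenever $M_0=0$ and $G$ is invertible. Indeed, take $t_0=0$. Let $\xi$ list the finitely many processes $X(t,\theta)-e^{A(\theta)t}x_0$, viewed in their controllable subspace $\R^n$, and let $\Pi$ be the averaging map. Then $h=0$, $\Pi\Gamma=M_0=0$, $\Pi$ is onto, and~\eqref{eq:gram} holds for some $Q\ge n$ by analyticity. On $\Omega_V$ we have $\|\xi(t_f)\|\le CV$. This gives~\eqref{eq:tail} with $2d/\alpha=(Q-n)/2+n-d$.
\end{remark}

\section{Examples}\label{sec:ex}
\begin{example}\label{ex:two}
Let $d=m=1$, with $A=B=1$ on $[0,\frac12]$ and $A=B=-1$ on $(\frac12,1]$. Then $\Phi(t)=\sinh t$, and
\begin{equation}\label{eq:two}
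d\dot x=(x+u)dt+\sqrt\epsilon\,dW,\qquad x(0)=x_0,\quad\dot x(0)=0 .
\end{equation}
Here $r=2$ and $\Psi=\ddot\Phi-\Phi=0$, so $\alpha^*=1$. Theorems~\ref{thm:upper} and~\ref{thm:main} give
\[
\int_\R\rho_f^2\,dx\le C\big(1+J(u)\big),\qquad c\,\sigma^{-1}\le\JM(\sigma)\le C_\eta\,\sigma^{-1-\eta}
\]
for every Markov strategy $u$, every $\eta>0$ and small $\sigma$. In particular, for this ensemble Theorem~\ref{thm:main} fails for every $\alpha>\alpha^*$.
\end{example}

The nonlinearity in Section~\ref{sec:dirac} cannot be avoided.

\begin{proposition}\label{prop:affine}
In Example~\ref{ex:two}, the infimum in Problem~2 over affine feedbacks $u=k_0(t)+k_1(t)x$, with $k_0,k_1$ bounded and Borel, is of order $\sigma^{-4/3}$.
\end{proposition}
\begin{proof}
Under an affine feedback $(x,\dot x)$ is Gaussian. Let $\Sigma(t)$ be its covariance, $\Delta=\det\Sigma(t_f)$ and $V^2=8(1+J(u))$. Then $\int u^2\le V^2$ with probability at least $\frac34$. Apply~\eqref{eq:weighted}, with $t_0=0$ and $h=0$, to an ellipse that has probability at least $\frac12$ and area $C\sqrt\Delta$. This gives $\Delta\ge cV^{-2}$. The closed-loop matrix has trace zero, so the Lyapunov equation gives $\Delta=\epsilon\int_0^{t_f}\Sigma_{11}dt$.

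Let $\tilde x=x-\E x$. Since $\E\int(x+u)^2dt\le CV^2$, equation~\eqref{eq:two} gives
\[
\E\big(\tilde x(t_f-z)-\tilde x(t_f)+z\dot{\tilde x}(t_f)\big)^2\le CV^2z^3 .
\]
Integrate over $z\in[0,\tau]$ and use $\int_0^\tau(a-zv)^2dz\ge\tau^3v^2/12$. We get $\tau^3\Sigma_{22}(t_f)\le C\Delta+CV^2\tau^4$. With $\tau=t_f/V$ this is $\Sigma_{22}(t_f)\le CV^3\Delta$. Hence $\Sigma_{11}(t_f)\ge\Delta/\Sigma_{22}(t_f)\ge cV^{-3}$. For a Gaussian law, the constraint in~\eqref{eq:P2} forces $\Sigma_{11}(t_f)\le C\sigma^2$. So $V^2\ge c\sigma^{-4/3}$.

For the upper bound let $y=x-c_0$, with $c_0$ as in Section~\ref{sec:dirac}, and let $u=-x+\kappa(t)y$. For large $\omega$, divide $[0,t_f]$ into three consecutive intervals, the second of length $(\log\omega)/(2\omega)$ and the third of length $3\pi/(4\omega)$. On them take $\kappa=-\omega^2$, $\omega^2$ and $-\omega^2$, respectively. The variables $y_\pm=\dot y\pm\omega y$ are bounded in $L^2(\PP)$ on the first interval. On the second, $dy_\pm=\pm\omega y_\pm dt+\sqrt\epsilon\,dW$. So at its end $y_+=O(\omega^{1/2})$ and $y_-=O(\omega^{-1/2})$ in $L^2(\PP)$. After the third, $\omega y(t_f)$ equals this value of $y_-$ divided by $\sqrt2$, plus noise of order $\omega^{-1/2}$. Thus $\E\,y(t_f)^2\le C\omega^{-3}$. Each interval contributes $O(\omega^2)$ to $\omega^4\E\int y^2dt$, so $J(u)\le C\omega^2$. Take $\omega=C\sigma^{-2/3}$.
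\end{proof}

\begin{example}
The scalar example of~\cite{AC24} has $A(\theta)=-\theta$ and $B(\theta)=1$. There $r=1$, and $\JM(\sigma)\asymp\log(1/\sigma)$. Keep $A$ and take $B(\theta)=1-2\theta$. Then $\Phi(t)=e^{-t/2}\phi(t)$, where $\phi$ is odd and $\phi'(0)=\frac16$. So $r=2$. For a suitable constant $\kappa$, the kernel $\Psi=e^{-t/2}(\phi''-\kappa\phi)$ vanishes to order at least $3$, and hence $\alpha^*\geq16/19$. The feedforward cost is still logarithmic, but
\[
\sigma^{-16/19+o(1)}\le\JM(\sigma)\le\sigma^{-1+o(1)} .
\]
\end{example}

\section{Conclusion and future work}\label{sec:concl}
Under~\eqref{eq:H}, the mean input matrix decides whether the feedforward control of~\cite{AC24} can be replaced in Problem~2 by a Markov strategy of comparable energy. When this matrix vanishes, the loss is exponential in Problem~2 and can be infinite in Problem~1.

Our upper and lower exponents agree when $r=2$ and $\Psi=0$. We have not determined the exponent in the other cases with $r\ge2$. When $\Psi\neq0$, a feedback may be able to store information in the spread of the ensemble, so the exponent may really depend on $\nu$. The lower bounds also apply to the constraint $\E\|x(t_f)-x_f\|^2\le\sigma^2$, by Chebyshev's inequality, but the construction for Theorem~\ref{thm:upper}(2) does not. Apart from Remark~\ref{rem:finite}, ensembles whose first nonzero $M_j$ has rank less than $d$ also remain to be studied.

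\begin{thebibliography}{99}
\bibitem{Sch} E.~Schr\"odinger, ``\"Uber die Umkehrung der Naturgesetze,'' {\em Sitzungsber. Preuss. Akad. Wiss., Phys.-Math. Kl.}, pp.~144--153, 1931.

\bibitem{CGP} Y.~Chen, T.~T.~Georgiou and M.~Pavon, ``Optimal transport over a linear dynamical system,'' {\em IEEE Transactions on Automatic Control}, vol.~62, no.~5, pp.~2137--2152, 2017.

\bibitem{AC23} D.~O.~Adu and Y.~Chen, ``Stochastic bridges over ensemble of linear systems,'' {\em 62nd IEEE Conference on Decision and Control}, pp.~2803--2808, 2023.

\bibitem{AC24} D.~O.~Adu and Y.~Chen, ``Schr\"odinger bridge over averaged systems,'' arXiv:2412.03294, 2024.

\bibitem{AC25} D.~O.~Adu and Y.~Chen, ``Flow matching for averaged systems,'' arXiv:2510.14514, 2025.

\bibitem{Zua} E.~Zuazua, ``Averaged control,'' {\em Automatica}, vol.~50, no.~12, pp.~3077--3087, 2014.

\bibitem{Bro} R.~W.~Brockett, ``A stabilization problem,'' in {\em Open Problems in Mathematical Systems and Control Theory}, Springer, pp.~75--78, 1999.

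\bibitem{Nash} J.~Nash, ``Continuity of solutions of parabolic and elliptic equations,'' {\em American Journal of Mathematics}, vol.~80, pp.~931--954, 1958.

\bibitem{PP} A.~Pascucci and S.~Polidoro, ``The Moser's iterative method for a class of ultraparabolic equations,'' {\em Communications in Contemporary Mathematics}, vol.~6, pp.~395--417, 2004.

\bibitem{GIMV} F.~Golse, C.~Imbert, C.~Mouhot and A.~Vasseur, ``Harnack inequality for kinetic Fokker--Planck equations with rough coefficients and application to the Landau equation,'' {\em Ann. Sc. Norm. Super. Pisa Cl. Sci.}, vol.~19, pp.~253--295, 2019.

\bibitem{LP} A.~Lanconelli and A.~Pascucci, ``Nash estimates and upper bounds for non-homogeneous Kolmogorov equations,'' arXiv:1606.06453, 2016.

\bibitem{AIN} P.~Auscher, C.~Imbert and L.~Niebel, ``Fundamental solutions to Kolmogorov--Fokker--Planck equations with rough coefficients: existence, uniqueness, upper estimates,'' arXiv:2403.17468, 2024.

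\bibitem{ACGP} D.~Alpago, Y.~Chen, T.~Georgiou and M.~Pavon, ``Optimal steering for non-Markovian Gaussian processes,'' arXiv:1903.00525, 2019.

\bibitem{MS} P.~Muratore-Ginanneschi and K.~Schwieger, ``On how nanomechanical systems can minimize dissipation,'' arXiv:1408.5298, 2014.

\bibitem{SBM} J.~Sanders, M.~Baldovin and P.~Muratore-Ginanneschi, ``Optimal control of underdamped systems: an analytic approach,'' arXiv:2403.00679, 2024.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Dissipation of information in channels with input constraints,'' arXiv:1405.3629, 2014.

\bibitem{Wit} H.~S.~Witsenhausen, ``A counterexample in stochastic optimum control,'' {\em SIAM Journal on Control}, vol.~6, pp.~131--147, 1968.

\bibitem{MiS} S.~Mitter and A.~Sahai, ``Information and control: Witsenhausen revisited,'' in {\em Learning, Control and Hybrid Systems}, Springer, pp.~281--293, 1999.

\bibitem{Fol} H.~F\"ollmer, ``Random fields and diffusion processes,'' {\em Lecture Notes in Mathematics}, vol.~1362, pp.~101--203, 1988.

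\bibitem{Leo} C.~L\'eonard, ``Girsanov theory under a finite entropy condition,'' {\em S\'eminaire de Probabilit\'es XLIV}, Lecture Notes in Mathematics, vol.~2046, pp.~429--465, 2012.
\end{thebibliography}
\end{document}
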